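# The shape of the level sets and the complexity of first order minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Method of Ellipcenters (ME) sees an objective function only through its level sets. In this paper, we determine how fast a convex function can be minimized when all that is known is how its level sets are curved. No Lipschitz or strong convexity constant is assumed. If the diameter of each level set is at most $\chi$ times its smallest radius of curvature, ME reduces the optimality gap by a factor $\varepsilon$ in order $\chi\log(1/\varepsilon)$ iterations, while the optimal number of gradients is $\Theta(\chi^{2/3}\log(1/\varepsilon))$. If the principal curvatures of each level set are within a factor $q$ of one another, the optimal number is $\Theta(\sqrt q\log(1/\varepsilon))$. Locating a minimizer is harder: the optimal factors become $\chi^2$ and $q$. With exact searches in dimension four, the factor $q$ remains attainable when curvatures are compared only at the same point. Finally, when the radii of curvature are bounded below by a constant, we compute the minimax error of methods with searches exactly.

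## 1 Introduction

This paper studies what the shape of the level sets of a function says about the cost of minimizing it. The question comes from the Method of Ellipcenters of Behling, Aquines, Zanatta and Guigues [1]. From an iterate $x^k$, ME follows the inner normal of the level set until it leaves the set at a point $y^k$. It then fits an ellipse to the chord $[x^k,y^k]$ and the normals at its ends, and moves to the center of the ellipse.

These operations are unchanged when $f$ is composed with an increasing function, whereas the Lipschitz and strong convexity constants change arbitrarily. It is therefore natural to express the complexity of ME, which [1] raises as a question, through the level sets alone. We do so, and we determine the best that any method can achieve with the same knowledge.

Let $f:\mathbb R^n\to\mathbb R$ be convex and coercive, with set of minimizers $X^*$. Put
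$$\Delta(x)=f(x)-\min f,\qquad K(x)=\{z:f(z)\le f(x)\}.$$
For $x\notin X^*$, we assume that $K(x)$ has a unique outer unit normal $\nu(x)$ at $x$, as it does when $f$ is differentiable. Every subgradient at $x$ is then a positive multiple of $\nu(x)$.

We attach four lengths to a convex body $K$:

- its diameter $D$ and its inradius $w$;
- the largest $r$ and the smallest $R\le\infty$ such that $B(x-r\nu,r)\subset K\subset B(x-R\nu,R)$ for every boundary point $x$ with outer unit normal $\nu$.

For a $C^2$ boundary, $1/r$ and $1/R$ are the extreme principal curvatures, by Blaschke's rolling theorem [17, Section 3.2]. We write $D(x),w(x),r(x),R(x)$ for the lengths of $K(x)$. We consider three scale-free hypotheses, each imposed on $K(x)$ for all $x\notin X^*$:

**G1** $D\le\chi r$.

**G2** $R\le qr$.

**G3** The body is *locally $p$-pinched*. This means that, if $h$ is its support function, every $u\ne0$ has a neighborhood on which $h-\lambda\|\cdot\|$ and $p\lambda\|\cdot\|-h$ are convex, for some $\lambda>0$ depending on $u$.

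The Hessian of $h$ gives the radii of curvature. Hence a $C^2$ function satisfies G3 if, at each point, its Hessian restricted to $\nabla f^\perp$ is positive definite with condition number below $p$. Also, G2 implies G3 with $p=q$. Indeed, the two ball inclusions give $h-r\|\cdot\|$ and $R\|\cdot\|-h$ a supporting linear function at every point.

An oracle *call* returns $f(x)$ and a subgradient. A method *with searches* may also evaluate $f$ for free on the smallest affine space that contains the starting point $x^0$ and the queried points and is parallel to the subgradients received. The line search of ME is of this kind. All methods are deterministic, and the dimension is unrestricted.

**Theorem 1.1.** *Let $\chi,q,p\ge600$ and $\varepsilon\le1/100$. Suppose a method is given the relevant parameter and a number in $[D(x^0),5D(x^0)]$. The optimal worst-case number of calls is $\Theta(\Gamma\log(1/\varepsilon))$, with absolute constants, where $\Gamma$ is as follows.*

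| Hypothesis | Goal $\Delta(x)\le\varepsilon\Delta(x^0)$ | Goal $\operatorname{dist}(x,X^*)\le\varepsilon D(x^0)$ |
|---|---|---|
| G1 | $\chi^{2/3}$ | $\chi^2$ |
| G2 | $q^{1/2}$ | $q$ |
| G3 | not determined here | $p$ |

*All lower bounds hold even with searches. The upper bounds under G1 and G2 use no searches. The upper bound under G3 uses searches in dimension at most four.*

**Theorem 1.2.** *Fix $\rho,d>0$ and let $Q=(d/\rho)^2+2d/\rho$. Consider the functions with $r(x)\ge\rho$ for all $x\notin X^*$ and $0<\operatorname{dist}(x^0,X^*)\le d$. For methods with searches that make $N\ge1$ calls and return $\hat x$,*
$$\min_{\rm methods}\ \sup_f\ \frac{\Delta(\hat x)}{\Delta(x^0)}=\Big(1-\sqrt{N/Q}\Big)_+^N .$$

An $L$-smooth, $\mu$-strongly convex function satisfies $r\ge\sqrt{2\mu\Delta}/L$ and $D\le2\sqrt{2\Delta/\mu}$. It thus satisfies G1 with $\chi=2\kappa$, where $\kappa=L/\mu$. Theorem 1.1 shows that G1 alone preserves part of Nesterov's acceleration [6], with exponent $2/3$ in place of $1/2$. Under G2, the square root returns for function values but not for distances.

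Later work on ME treats strongly convex functions [2, 3] and adds momentum or relaxation on quadratics [4]. Our method with searches adapts Nemirovski's subspace method [5, 7]. Richtárik and Mahran [8] analyze a normalized version of that method for $L$-smooth functions. The distance upper bounds under G1 and G2 follow quickly from the classical analysis of normalized gradient steps [9, 10]; there, our contribution is the matching lower bounds.

The closest earlier results concern the ball optimization oracle of Carmon et al. [11, 12]. If $F$ is convex, then $f(x)=\min_{\|u\|\le\rho}F(x+u)$ satisfies $r\ge\rho$, and minimizing $F$ over $B(x,\rho)$ reveals $\nu(x)$. For constant radius and fixed accuracy, the order $(d/\rho)^{2/3}$ should therefore be credited to them. Their upper bounds are linear in $\log(1/\varepsilon)$, as is a similar term for $(L_0,L_1)$-smooth functions [13]. Theorem 1.2 gives the exact error and shows that the correct power of the logarithm is $2/3$. Exact results for $L$-smooth functions are due to Drori [14] and Drori and Taylor [15].

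Section 2 presents two algorithms and their basic properties. Section 3 proves the upper bounds and finds the rate of ME under G1. Section 4 proves the lower bounds, and Section 5 lists what remains open. Throughout, $\|\cdot\|$ is the Euclidean norm and $B(c,\rho)$ is a closed ball. In the upper bounds we assume that no point generated is optimal, since otherwise there is nothing to prove.

## 2 Chord methods for minimizing a convex function

### 2.1 Algorithms

The chord used by ME at $x$ passes through the center of a ball of radius $r(x)$ contained in $K(x)$. Both methods below exploit this ball in the direction of the *next* normal. The first has no parameters.

---

**Chord method (CM)**

**Inputs:** initial point $x^0$; set $s^0=0$ and $k=0$.

**Step 1.** Compute $\nu^k=\nu(x^k)$.

**Step 2.** Let $x^{k+1}$ minimize $f$ on $x^0+W_k$, where $W_k=\operatorname{span}\{\nu^0,\nu^k,s^k,x^k-x^0\}$.

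**Step 3.** Set $s^{k+1}=s^k+\nu^k$, increase $k$ by one, and return to Step 1.

---

The second replaces the search by explicit steps. It uses a guess $\rho$ for the radius and tests that guess as it runs.

---

**Fixed-step chord method (FCM)**

**Inputs:** point $y$, radius $\rho>0$, bound $d\ge\operatorname{dist}(y,X^*)$, integer $N$. Set $z=y$, $\alpha=3d/(2\sqrt N)$ and $\tau=\rho/\alpha$. Perform Steps 1–3 $N$ times and return $y$.

**Step 1.** Compute $c=y-\rho\nu(y)$, $x=(c+\tau z)/(1+\tau)$ and $\nu=\nu(x)$.

**Step 2.** If $f(c+\rho\nu)>f(y)$, report *failure* and return $y$.

**Step 3.** Let $b=\max\{\alpha,\langle\nu,x-z\rangle\}$ and replace $z$ by $z-(\alpha^2/b)\nu$. If $f(x)<f(y)$, replace $y$ by $x$.

---

### 2.2 Properties of the algorithms

We begin with two consequences of convexity.

**Lemma 2.1.** *Let $x\notin X^*$, $z\in X^*$ and $\eta=\langle\nu(x),x-z\rangle$. Then $\eta>0$, and:*

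*(i) if $\delta=\langle\nu(x),u-x\rangle\ge0$, then $\Delta(u)\ge(1+\delta/\eta)\Delta(x)$;*

*(ii) if $f(y)\le f(x)$, then $\Delta(y)/\Delta(x)\le D(y)/D(x)$.*

*Proof.* Let $G\nu(x)$ be a subgradient at $x$. Then $0<\Delta(x)\le G\eta$ and $\Delta(u)\ge\Delta(x)+G\delta$, which gives (i). For (ii), let $\theta=\Delta(y)/\Delta(x)$. Convexity gives $z+\theta(K(x)-z)\subset K(y)$. ∎

**Lemma 2.2.** *For the iterates of CM, put $\xi_k(z)=\langle\nu^k,x^k-z\rangle$. Consecutive normals are orthogonal, and*
$$\xi_0(z)^2+\frac1N\Big(\sum_{k=1}^N\xi_k(z)\Big)^2\le\|x^0-z\|^2\qquad(z\in\mathbb R^n),\tag{1}$$
$$\Delta(x^{k-1})\ge\Big(1+\frac{r(x^{k-1})}{\xi_k(z)}\Big)\Delta(x^k)\qquad(z\in X^*,\ k\ge1).\tag{2}$$

*Proof.* Let $k\ge1$. Some subgradient at $x^k$ is orthogonal to $W_{k-1}$, so $\nu^k\perp W_{k-1}$. This space contains $\nu^0$, $\nu^{k-1}$, $s^k$, $x^{k-1}-x^0$ and $x^k-x^0$.

It follows that $\xi_k(z)=\langle\nu^k,x^0-z\rangle$. By induction, $\nu^1+\dots+\nu^N$ has norm $\sqrt N$ and is orthogonal to $\nu^0$. Bessel's inequality gives (1).

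With $r=r(x^{k-1})$, the point $u=x^{k-1}-r\nu^{k-1}+r\nu^k$ lies in $K(x^{k-1})$ and satisfies $\langle\nu^k,u-x^k\rangle=r$. Lemma 2.1(i) gives (2). ∎

**Lemma 2.3.** *If FCM fails at $y$, then $r(y)<\rho$. Otherwise it divides $\Delta(y)$ by at least*
$$\Big(1+\frac{\rho\sqrt N}{3d}\Big)^{N/8}.\tag{3}$$

*Proof.* Failure shows that $B(c,\rho)\not\subset K(y)$, which proves the first claim. Suppose there is no failure, and fix $x^*\in X^*$ within distance $d$ of the initial point.

In a given iteration, let $\xi=\langle\nu,z-x^*\rangle$ and $\beta=\langle\nu,x-z\rangle$. By Lemma 2.1, $\eta=\beta+\xi>0$, so $\xi>-b$. Step 3 changes $\|z-x^*\|^2$ by
$$-2\alpha^2\xi/b+\alpha^4/b^2\le\alpha^2(1-2\xi/b).$$
This is always at most $3\alpha^2$, and it is at most $-\alpha^2$ when $\xi\ge b$. If $J$ iterations have $\xi<b$, then $0\le d^2+3\alpha^2J-\alpha^2(N-J)$. Since $d^2=4N\alpha^2/9$, we get $J\ge N/8$.

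In each of these $J$ iterations, $0<\eta<\beta+\max\{\alpha,\beta\}$, and hence $\eta\le2(\alpha+\beta)$. Since $c-x=\tau(x-z)$, the point $u=c+\rho\nu$ satisfies
$$\langle\nu,u-x\rangle=\tau(\alpha+\beta)\ge\tau\eta/2.$$
By Step 2 and Lemma 2.1(i), $\Delta(y)\ge\Delta(u)\ge(1+\tau/2)\Delta(x)$. The value $f(y)$ never increases, and $\tau/2=\rho\sqrt N/(3d)$, so (3) follows. ∎

## 3 Convergence analysis

We first recall a classical property of normalized gradient steps [9].

**Proposition 3.1.** *Let $d\ge D(y)$. Starting from $y$, take $N$ steps $x\leftarrow x-(d/\sqrt N)\nu(x)$, and let $y'$ be the best of the $N$ points queried. Then $w(y')\le d/\sqrt N$.*

*Proof.* Let $B(z,w)\subset K(y')$. Every queried point satisfies $\langle\nu(x),x-z\rangle\ge w$. Each step therefore lowers $\|x-z\|^2$ by at least $2wd/\sqrt N-d^2/N$. The total decrease is at most $d^2$. ∎

The next two lemmas show that a pinched body that is thin must also have small diameter.

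**Lemma 3.2.** *Every convex body satisfies $D^2\le8Rw$.*

*Proof.* Let $z$ be the midpoint of a diameter $[a,b]$, and let $x$ be a boundary point with outer unit normal $\nu$. Since $a\in B(x-R\nu,R)$, we have $\|a-x\|^2\le2R\langle\nu,x-a\rangle$, and likewise for $b$. Averaging gives $D^2/4\le2R\langle\nu,x-z\rangle$. So every supporting hyperplane is at distance at least $D^2/(8R)$ from $z$. ∎

Under local pinching, Andrews [16] bounded the ratio of any two widths by $p$. We need the factor $\sqrt p$, and we obtain it by using two orthogonal thin directions.

**Lemma 3.3.** *Let $K$ be locally $p$-pinched and let $z$ be the midpoint of a diameter. Suppose that $\nu,\nu'$ are orthonormal and that $\langle\nu,x-z\rangle\le\xi$ and $\langle\nu',x-z\rangle\le\xi$ for all $x\in K$. Then $D\le40\sqrt p\,\xi$.*

*Proof.* Translate so that $z=0$. Let $\pm ae$ be the ends of the diameter, with $\|e\|=1$ and $a=D/2$. Then $h\ge0$, $h(\pm e)=a$ and $h(u)\ge a|\langle e,u\rangle|$. Put $T=2\xi/a$. We may assume $T\le1/10$, since otherwise $D<40\xi$.

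For $|s|\le1$ and $|t|\le T$, define
$$v=\tfrac12(\nu-\nu'),\qquad u(s,t)=\tfrac12(\nu+\nu')+sv+te,\qquad H(s,t)=h(u(s,t)).$$
Since $h$ is sublinear, $H(s,0)\le\xi$ and $0\le H\le\xi+aT=3\xi$. Also $H(s,T)+H(s,-T)\ge2aT$.

Local pinching makes $H$ a $C^{1,1}$ function, so convexity in $t$ gives
$$\int_{-T}^TH_{tt}\,dt\ge\frac{H(s,T)+H(s,-T)-2H(s,0)}T\ge a.\tag{4}$$

Let $v^\perp$ be the component of $v$ orthogonal to $u=u(s,t)$. The second derivative of the norm at $u$ in direction $v$ is $\|v^\perp\|^2/\|u\|$. Hence, almost everywhere and with the local value of $\lambda$,
$$H_{tt}\le p\lambda/\|u\|,\qquad H_{ss}\ge\lambda\|v^\perp\|^2/\|u\|.$$
Moreover,
$$\|v^\perp\|^2=\|v\|^2\,\frac{\operatorname{dist}(u,\mathbb Rv)^2}{\|u\|^2}\ge\frac12\Big(\frac{1/\sqrt2-T}{1+T}\Big)^2\ge\frac17 .$$
Thus $H_{tt}\le7pH_{ss}$ almost everywhere. This inequality no longer involves $\lambda$.

Let $\phi(s)=(1-s^2)^2$. On $[-1,1]$, we have $\int\phi\ge1$ and $\int(\phi'')_+=16/(3\sqrt3)<3.08$. Using (4) and integrating by parts twice in $s$,
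$$a\le\iint\phi H_{tt}\le7p\iint\phi''H\le7p\cdot3.08\cdot2T\cdot3\xi\le259\,p\,\xi^2/a.$$
Therefore $a\le20\sqrt p\,\xi$. ∎

**Theorem 3.4.** *The upper bounds of Theorem 1.1 hold.*

*Proof.* Under G1 and G2, we work in rounds. We maintain a point $y$ and a bound $d\ge D(y)$, starting with $y=x^0$ and $d\le5D(x^0)$. Note that $\operatorname{dist}(y,X^*)\le D(y)$.

*Values under G1.* A round runs FCM with $\rho=d/(2\chi)$ and $N=\lceil14\chi^{2/3}\rceil$. If it fails, then $D(y)\le\chi r(y)<d/2$, and we halve $d$. Otherwise, by (3) and Bernoulli's inequality, $\Delta(y)$ is divided by at least $1+N^{3/2}/(48\chi)\ge2$.

*Values under G2.* Let $N=\lceil28\sqrt q\rceil$. A round first applies Proposition 3.1, so that $w(y)\le d/\sqrt N$ for the rest of the round. It then runs FCM with $\rho=d\sqrt N/(32q)$. If FCM fails, Lemma 3.2 gives
$$D(y)^2\le8q\,r(y)\,w(y)<d^2/4,$$
and we halve $d$. Otherwise $\Delta(y)$ is divided by at least $1+N^2/(768q)\ge2$.

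In both cases let $J=\lceil\log_2(5/\varepsilon)\rceil$. After $J$ successful rounds, $\Delta(y)\le\varepsilon\Delta(x^0)$. After $J$ failed rounds, $D(y)\le\varepsilon D(x^0)$, and Lemma 2.1(ii) gives the same conclusion. So $2J$ rounds suffice, each using $O(N)$ calls.

*Distances under G1 and G2.* Since $r\le w$, G1 gives $D\le\chi w$, and G2 gives $D\le\sqrt{8q}\,w$. Proposition 3.1 therefore lets us halve $d$ after $\lceil4\chi^2\rceil$ and $\lceil32q\rceil$ calls, respectively.

*Distances under G3.* Run CM for an even number $N$ of iterations, and let $z$ be the midpoint of a diameter of $K(x^N)$. For $k\le N$ and $x\in K(x^N)$, we have $\langle\nu^k,x-z\rangle\le\xi_k(z)$. In particular $\xi_k(z)\ge0$.

By (1), $\sum_{k=1}^N\xi_k(z)\le\sqrt N\,D(x^0)$. Splitting this sum into $N/2$ consecutive pairs, we find $k$ with
$$\xi_k(z)+\xi_{k+1}(z)\le2D(x^0)/\sqrt N.$$
Since $\nu^k\perp\nu^{k+1}$, Lemma 3.3 gives $D(x^N)\le80\sqrt{p/N}\,D(x^0)$. So $O(p)$ iterations halve the diameter, and we then restart. ∎

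**Theorem 3.5.** *In the setting of Theorem 1.2, CM satisfies $\Delta(x^N)\le(1-\sqrt{N/Q})_+^N\,\Delta(x^0)$.*

*Proof.* In a body with $r\ge\rho$, the union of the inscribed balls of radius $\rho$ is convex and contains the boundary. It is therefore the whole body. Apply this to the minimizer nearest $x^0$, in level sets decreasing to $X^*$. By compactness, we obtain a ball $B(x^*,\rho)\subset X^*$ with $\|x^0-x^*\|\le d+\rho$.

Write $\xi_k=\xi_k(x^*)$. Taking $z=x^*+\rho\nu^k$ in Lemma 2.1 and in (2) gives
$$\xi_k>\rho\quad(0\le k\le N),\qquad\Delta(x^k)\le(1-\rho/\xi_k)\Delta(x^{k-1})\quad(1\le k\le N).$$
By (1), the mean of $\xi_1,\dots,\xi_N$ is at most $\rho\sqrt{Q/N}$. If $N\ge Q$, this is impossible, so CM has reached $X^*$. If $N<Q$, the bound follows from Jensen's inequality, because $\log(1-\rho/\xi)$ is concave and increasing for $\xi>\rho$. ∎

We close the section with ME itself. Outside the quadratic case, ME needs a rule for choosing its ellipse. We allow any rule that does at least as well as the midpoint of the chord. On quadratics this is automatic, since the method of [1] minimizes $f$ over a plane containing the chord.

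**Proposition 3.6.** *Under G1, if $f(x^{k+1})\le f((x^k+y^k)/2)$, then*
$$\Delta(x^{k+1})\le\Big(1-\frac1{2\chi}\Big)\Delta(x^k).$$
*For every $\chi>2$, there are a quadratic satisfying G1 and a starting point for which ME has $\Delta(x^{k+1})\ge(1-32/\chi)\Delta(x^k)$ for all $k$.*

*Proof.* Let $x'$ minimize $f$ on the chord, let $r=r(x^k)$, and fix $z\in X^*$. Put $u=x^k-r\nu(x^k)+r\nu(x')\in K(x^k)$. Lemma 2.1(i) applies at $x'$ with $\delta=r$, and $\eta+r=\langle\nu(x'),u-z\rangle\le D(x^k)$. Hence $\Delta(x')\le(1-1/\chi)\Delta(x^k)$. The midpoint is a convex combination of $x'$, with weight at least $1/2$, and an end of the chord. This proves the first claim.

For the second, we use the classical Chebyshev example. Let $\kappa=\chi/2$ and take the Hessian $A=\operatorname{diag}(1,(\kappa+1)/2,\kappa)$. Start where the squared coordinates of the gradient $g$ are proportional to $(1,2,1)$. ME minimizes over $x^k+\operatorname{span}\{g,Ag\}$.

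Put $\theta=(\kappa-1)^2/(\kappa^2+6\kappa+1)$. The quadratic polynomial $P$ with values $\theta,-\theta,\theta$ at the three eigenvalues has $P(0)=1$. The vector $P(A)g$ is orthogonal to $g$ and $Ag$, so it is the next gradient. The proportions $(1,2,1)$ are preserved, and each iteration multiplies the gap by $\theta^2\ge1-16/\kappa$. ∎

## 4 Lower bounds

Our hard functions descend from the maximum of hidden coordinates used by Nemirovski and Yudin [5]. We build them from their level sets, because the curvature must be controlled at every level.

Let $x^0=0$, and let $e_1,\dots,e_M$ be orthonormal in dimension $M+2N+2$, with $M>N$. For $t\ge0$, let $C_t$ be a nonempty bounded set defined by finitely many constraints $\varphi(x)\le\psi(t)$. Each $\varphi$ is convex and is a fixed function of $\|x\|$ and the coordinates $\langle e_j,x\rangle$. Each $\psi$ is continuous and concave, and increases to infinity. Given a positive, continuous, concave and nondecreasing $\rho(t)$, define
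$$f(x)=\min\{t\ge0:\operatorname{dist}(x,C_t)\le\rho(t)\}.\tag{5}$$
The conditions $c\in C_t$ and $\|x-c\|\le\rho(t)$ are jointly convex in $(x,c,t)$, so $f$ is convex. Its minimum is $0$, and its level sets $K_t=C_t+B(0,\rho(t))$ satisfy $r\ge\rho(t)$.

For each $i$, we select some of the constraints, involving only $\|x\|$ and $e_1,\dots,e_i$. They define sets $C_t^i\supset C_t$ and, through (5), a convex function $f^i\le f$. We will verify the following property.

**(H)** If $x\perp e_i,\dots,e_M$ and the projection $c$ of $x$ onto $C_t^i$ satisfies $\|x-c\|\le\rho(t)$, then $c\in C_t$.

In this situation, we always have
$$\langle e_i,c\rangle\ge-\rho(t),\qquad\langle e_l,c\rangle=0\quad(l>i).\tag{6}$$
The equalities hold because reversing the coordinate along $e_l$ preserves both $x$ and $C_t^i$.

**Lemma 4.1.** *Suppose (H) holds for all $i$. For every method with searches that makes $N$ calls, the vectors $e_j$ can be chosen so that its output is orthogonal to $e_{N+1},\dots,e_M$.*

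*Proof.* By (H), $f=f^i$ at points orthogonal to $e_i,\dots,e_M$. Since $f\ge f^i$, a subgradient of $f^i$ at such a point is also a subgradient of $f$.

When query $i$ is made, choose $e_i$ orthogonal to it and to all earlier queries, subgradients and vectors $e_j$. Answer using $f^i$.

After $i$ calls, every point available for free evaluation will be orthogonal to $e_{i+1},\dots,e_M$. Its value is that of $f^{i+1}$, with the coordinate along $e_{i+1}$ equal to zero. This value does not depend on later choices. At the end, choose the remaining vectors orthogonal to all previous vectors and to the output. ∎

*Proof of Theorem 1.2.* Theorem 3.5 gives the upper bound, so suppose $N<Q$. Take $\xi_1$ slightly larger than $\rho$. Choose $\xi_2=\dots=\xi_{N+1}=\xi>\rho$ so that $\sum_j\xi_j^2=(d+\rho)^2$. Define $G_1=1$ and $G_{j+1}\xi_{j+1}=G_j(\xi_j-\rho)$.

Use $M=N+1$, the constant radius $\rho(t)=\rho$, and the constraints
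$$\|x\|\le d+\rho+t,\qquad G_j(\langle e_j,x\rangle+\xi_j)\le t\quad(1\le j\le M).$$
For $C_t^i$, keep the ball and the constraints with $j\le i$. Since $-\sum_j\xi_je_j\in C_0$, we have $\operatorname{dist}(0,X^*)\le d$.

In the situation of (H), constraint $i$ and (6) give $t\ge G_i(\xi_i-\rho)\ge G_l\xi_l$ for all $l>i$. So (H) holds. The point $c=-\rho e_1$ then shows that $f(0)=G_1(\xi_1-\rho)$.

By Lemma 4.1, we may assume $\hat x\perp e_{N+1}$. Hence
$$f(\hat x)\ge G_{N+1}(\xi_{N+1}-\rho)=(1-\rho/\xi)^Nf(0).$$
As $\xi_1\downarrow\rho$, the ratio $\rho/\xi$ tends to $\sqrt{N/Q}$. ∎

For Theorem 1.1, the obstruction must be repeated at every scale. It must not reveal later directions, and earlier faces must not remain as nearly flat parts of small level sets.

**Proposition 4.2.** *Let $m\ge1$ be an integer and $0<\tau\le1/2$. For every method with searches that makes $N$ calls, there is a function satisfying G1 with $\chi=14\sqrt m/\tau$ and G2 with $q=300m/\tau$, such that $2\le D(x^0)\le10$ and*
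$$\frac{\Delta(\hat x)}{\Delta(x^0)}\ge(1-\tau)^m\Big(\frac{(1-\tau)^m}{32}\Big)^{N/m},\qquad\frac{\operatorname{dist}(\hat x,X^*)}{D(x^0)}\ge\frac{2^{-N/m}}{27}.$$

*Proof.* Let $E=\lfloor N/m\rfloor+1$ and $M=(E+1)m$. For $0\le s\le E$, define
$$I_s=\{sm+1,\dots,(s+1)m\},\qquad\sigma_s=2^{-s},\qquad T_0=1,\qquad T_{s+1}=(1-\tau)^mT_s/32.$$
Put
$$x^*=-\sum_{s=0}^E\frac{2\sigma_s}{\sqrt m}\sum_{j\in I_s}e_j.$$
Let $z_s$ be the part of this sum over the blocks before $I_s$. Then $\|x^*-z_s\|\le\frac73\sigma_s$, and the same bound holds for $\|z_u-z_s\|$ when $u>s$. Set
$$S_s(t)=\sigma_s\sqrt{1+t/T_s},\qquad S(t)=\min_sS_s(t),\qquad\rho(t)=\frac{\tau S(t)}{2\sqrt m},$$
and let $T_{s,j}=T_s(1-\tau)^{(j-sm-1)_+}$ for $1\le j\le(s+1)m$.

The set $C_t$ is defined by the following constraints, for $0\le s\le E$ and $1\le j\le(s+1)m$:
$$\|x-z_s\|\le3S_s(t),\tag{$a_s$}$$
$$\sqrt m\,\langle e_j,x-x^*\rangle+\frac{\|x-z_s\|^2}{27\sigma_s}\le\sigma_s\Big(1+\frac t{T_{s,j}}\Big).\tag{$b_{s,j}$}$$
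The point $x^*$ satisfies all of them strictly. Under $(a_s)$, the quadratic term in $(b_{s,j})$ is at most $\sigma_s(1+t/T_s)/3$. For $i\in I_s$, the set $C_t^i$ keeps $(a_u)$ and $(b_{u,j})$ for $u\le s$ and $j\le i$.

*Step 1: property (H) within the current block.* Let $i\in I_s$, let $x,t,c$ be as in (H), and put $A=\sigma_s+\|c-z_s\|^2/(27\sigma_s)$. We claim that
$$A\le\frac{\sigma_st}{(1-\tau)T_{s,i}}.\tag{7}$$
If $t\le2T_s$, then $\sqrt m\,\rho(t)\le\tau\sigma_s\le\tau A$. By (6), constraint $(b_{s,i})$ gives $A-\sqrt m\,\rho(t)\le\sigma_st/T_{s,i}$, and (7) follows. If $t>2T_s$, then $(a_s)$ gives
$$A\le\sigma_s+\sigma_s(1+t/T_s)/3\le\sigma_st/T_s,$$
which again implies (7).

For $l\in I_s$ with $l>i$, constraint $(b_{s,l})$ at $c$ reads $A\le\sigma_st/T_{s,l}$. It therefore follows from (7). Since $A\ge\sigma_s$, we also obtain
$$t\ge(1-\tau)T_{s,i}\ge32T_{s+1}.\tag{8}$$

*Step 2: property (H) for later blocks.* Put $\omega=t/(32T_{s+1})\ge1$. Then $1+t/T_s\le1+t/T_{s,j}\le2\omega$. For $u>s$, we have $t/T_u\ge32^{u-s}\omega$. Consequently,
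$$\|c-z_u\|\le3\sigma_s\sqrt{2\omega}+\tfrac73\sigma_s\le7\sigma_s\sqrt\omega\le3S_u(t),$$
so $(a_u)$ holds.

The linear term of $(b_{u,j})$ at $c$ is at most $2\omega\sigma_s$. This follows from $(b_{s,j})$ when $j\le i$, and from (6) when $j>i$. Since $\sigma_ut/T_u\ge16\omega\sigma_s$, the left side of $(b_{u,j})$ is at most $(\frac18+\frac13)\sigma_u(1+t/T_u)$. Thus (H) holds.

*Step 3: hypothesis G1.* Fix $t$, write $S=S(t)$, and choose $s$ with $S=S_s(t)$. If $e_0$ is a unit vector orthogonal to all the $e_j$, then $x^*\pm Se_0$ satisfies every constraint. Together with $(a_s)$, this gives
$$2S\le D(K_t)\le6S+2\rho(t)\le7S.\tag{9}$$
Since $r(K_t)\ge\rho(t)$, G1 holds with $\chi=14\sqrt m/\tau$.

*Step 4: hypothesis G2.* Keep $t,S,s$ from Step 3 and let $x\in C_t$. By $(a_s)$, $\|x-x^*\|\le6S$, so
$$\|x-z_u\|\le6S+\tfrac73\sigma_u\quad\text{for all }u.\tag{10}$$

We first show that if $\sigma_u>9S$, neither $(a_u)$ nor any $(b_{u,j})$ is active at $x$. In this case $u<s$, and (10) gives $\|x-z_u\|<3\sigma_u$. So $(a_u)$ is inactive, and the quadratic term of $(b_{u,j})$ is less than $\sigma_u/3$.

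The inequality $S_s(t)\le S_{s-1}(t)$ gives $1+t/T_s\le4+t/(8T_s)$, and hence $1+t/T_s<5$. For $j\le(u+1)m\le sm$, constraint $(b_{s,j})$ now yields
$$\sqrt m\,\langle e_j,x-x^*\rangle\le S\sqrt{1+t/T_s}\le3S<\sigma_u/3.$$
Thus $(b_{u,j})$ is inactive too.

Every constraint describes a ball, centered at $z_u$ or at $z_u-\frac{27}2\sqrt m\,\sigma_ue_j$. If it is active at $x$, then $\sigma_u\le9S$, and its radius is the distance from its center to $x$. By (10), that radius is at most $R_0=149\sqrt m\,S$.

By strict feasibility, an outer unit normal $\nu$ of $C_t$ at $x$ is a nonnegative combination of the unit normals of the active balls. The coefficients sum to at least one. Hence
$$\langle\nu,x-x'\rangle\ge\|x-x'\|^2/(2R_0)\qquad(x'\in C_t),$$
which says that $C_t\subset B(x-R_0\nu,R_0)$. Adding $B(0,\rho(t))$ gives $R(K_t)\le R_0+\rho(t)\le150\sqrt m\,S$. So G2 holds with $q=300m/\tau$.

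*Step 5: the errors.* We have $0\in C_1^1$. By (H) and (8), $1/2\le f(0)\le1$. For $t$ in this range, $1\le S(t)\le\sqrt2$, so (9) gives $2\le D(0)\le10$.

By Lemma 4.1, we may assume that $\hat x\perp e_{N+1},\dots,e_M$. Since $N+1\in I_{E-1}$, inequality (8) gives $f(\hat x)\ge32T_E$. This proves the first error bound.

Let $v=m^{-1/2}\sum_{j\in I_E}e_j$. The constraints $(b_{E,j})$ give $\langle v,x\rangle\le-\sigma_E$ on $C_0$. Also $\rho(0)\le\sigma_E/4$ and $\langle v,\hat x\rangle=0$. Therefore
$$\operatorname{dist}(\hat x,X^*)\ge\tfrac34\sigma_E\ge\tfrac38\,2^{-N/m},$$
which proves the second. ∎

*Proof of Theorem 1.1.* Theorem 3.4 gives the upper bounds. For the lower bounds, give the method the number $10$, which is a valid diameter estimate for every function in Proposition 4.2.

For function values, take $\tau=1/(2m)$. Then $(1-\tau)^m\ge1/2$, and the parameters are $\chi=28m^{3/2}$ and $q=600m^2$. Accuracy $\varepsilon$ requires $N\ge m\log_{64}(1/(2\varepsilon))$.

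For distances, take $\tau=1/2$. The parameters are $\chi=28\sqrt m$ and $p=q=600m$. Accuracy $\varepsilon$ requires $N\ge m\log_2(1/(27\varepsilon))$.

In each case, choose the largest integer $m$ allowed by the given parameter. ∎

## 5 Concluding remarks

The curvature of the level sets is enough to give dimension-free linear rates, and we have found their optimal orders under G1 and G2. Under G1, ME has complexity $\Theta(\chi\log(1/\varepsilon))$. Keeping one auxiliary point, as FCM does, lowers $\chi$ to the optimal $\chi^{2/3}$.

Searches also affect only constant factors in the setting of Theorem 1.2. When $d/\rho\ge2$ and $1\le\log(1/\varepsilon)\le(d/\rho)^2$, that theorem and Lemma 2.3 show that the optimal number of calls, with or without searches, is
$$\Theta\Big(\big(\tfrac d\rho\log\tfrac1\varepsilon\big)^{2/3}\Big).$$

All our algorithms use only normals and comparisons of function values. Like ME, they therefore generate the same iterates for every increasing transform of a convex function.

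Three questions remain open here. First, for function values under G3, our results only place $\Gamma$ between $\sqrt p$ and $p$. Second, we do not know whether the distance bound under G3 can be attained without searches. Third, we have not extended the lower bounds to randomized methods.
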